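\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb}
\usepackage[mathscr]{eucal}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{Example}{Example}

\title[Euclidean Representation by a Circumcenter]{Euclidean Representation of
$\mathcal U$-Centered Dissimilarities by a Simplex and Its Circumcenter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary: 62H20; Secondary: 51K05}
\keywords{partial distance correlation, dissimilarity, $\mathcal U$-centering,
additive constant, circumcenter}

\begin{document}

\begin{abstract}
Partial distance correlation is defined by projections in a Hilbert space of
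$\mathcal U$-centered matrices. Its interpretation rests on the representation
theorem of Sz\'ekely and Rizzo: every such matrix of order $n$ is the
$\mathcal U$-centered distance matrix of $n$ points in dimension at most $n-2$.
The original proof relies on classical multidimensional scaling and on
Cailliez's solution of the additive constant problem. We give a short,
self-contained proof with the same bound on the dimension. The first $n-1$
points are the vertices of a nearly regular simplex, and the last point is its
circumcenter. No critical value of the additive constant has to be found,
because every sufficiently large value works.
\end{abstract}

\maketitle

\section{Introduction}\label{S1}

Distance covariance, introduced by Sz\'ekely, Rizzo, and Bakirov \cite{srb07},
measures the dependence between two random vectors through the distances
between observations. This note gives a simpler proof of the representation
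theorem on which Sz\'ekely and Rizzo \cite{sr14} base \emph{partial distance
correlation} and their methods for dissimilarities.

If $X$ and $Y$ have finite second moments, and $(X',Y')$, $(X'',Y'')$ are
independent copies of $(X,Y)$, the squared distance covariance is
\[
\mathcal V^2(X,Y)=E|X-X'||Y-Y'|+E|X-X'|\,E|Y-Y'|-2E|X-X'||Y-Y''|.
\]
It vanishes exactly when $X$ and $Y$ are independent. An unbiased estimator is
an inner product of the two sample distance matrices after an operation called
$\mathcal U$-centering (Definition \ref{D:U} below), and a third variable is
removed by orthogonal projection for this inner product. The representation
theorem \cite[Theorem 2]{sr14} ensures that the projections still describe
samples. It states that any linear combination of $\mathcal U$-centered distance
matrices of order $n$ is the $\mathcal U$-centered distance matrix of $n$ points
in a Euclidean space of dimension at most $n-2$.

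Let us see where the difficulty lies. Adding a constant $c$ to all off-diagonal
entries has no effect after $\mathcal U$-centering. For large $c$ the new
entries are the edge lengths of a nearly regular simplex, but this simplex has
dimension $n-1$. To save one dimension, $c$ must be lowered to a critical value
at which the simplex becomes flat. The proof in \cite{sr14} takes this value
from a theorem of Cailliez \cite{cailliez}, where it is obtained from the
eigenvalues of a nonsymmetric $2n\times2n$ matrix.

We avoid the critical value altogether. A separate constant may be added for
each observation, and with this freedom the last observation can be made
equally dissimilar to all the others, at any common value that we please. It
is therefore enough to build a simplex on the first $n-1$ observations and to
put the last one at the circumcenter, which requires no further dimension.

Section \ref{S2} gives definitions and discusses earlier work. The theorem is
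proved in Section \ref{S3}, examples follow in Section \ref{S4}, and Section
\ref{S5} is a summary. Appendix \ref{App} verifies the one identity used in the
proof, and two complementary propositions.

\section{Background}\label{S2}

\subsection{Notation}
Throughout, $n\ge4$ and $|\cdot|$ is the Euclidean norm. A \emph{dissimilarity
matrix} is a real symmetric $n\times n$ matrix $A=(a_{ij})$ with zero diagonal;
negative entries are allowed. Its row sums are written $a_{i.}$ and its grand
sum $a_{..}$. The \emph{distance matrix} of points $v_1,\dots,v_n$ is
$(|v_i-v_j|)$. Statements of \cite{sr14} are numbered as in the arXiv version.

\subsection{$\mathcal U$-centered matrices}

\begin{Definition}[\cite{sr14}]\label{D:U}
The $\mathcal U$-centered version of a dissimilarity matrix $A$ is the
dissimilarity matrix $\widetilde A$ with entries
\begin{equation}\label{e:U}
\widetilde A_{ij}=a_{ij}-\frac{a_{i.}+a_{j.}}{n-2}+\frac{a_{..}}{(n-1)(n-2)},
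\qquad i\ne j.
\end{equation}
The Hilbert space $\mathscr H_n$ is the linear span of the $\mathcal U$-centered
distance matrices of all samples of $n$ points in Euclidean spaces, with inner
product
\begin{equation}\label{e:ip}
(\widetilde A\cdot\widetilde B)
=\frac1{n(n-3)}\sum_{i\ne j}\widetilde A_{ij}\widetilde B_{ij}.
\end{equation}
\end{Definition}

Since (\ref{e:U}) is linear in $A$, each element of $\mathscr H_n$ equals
$\widetilde A$ for some dissimilarity matrix $A$.

The ingredients of our proof are known. Dissimilarities of the form $f_i+f_j$
are the star distances (\emph{distances \`a centre}) of Le Calv\'e
\cite{lecalve}, and Beninel, Qannari, and Qannari \cite{bqq} proposed
perturbations of this kind as a way to obtain Euclidean representations. Zhang
\cite[Corollary 2.3]{zhang} identifies these matrices as the kernel of
$\mathcal U$-centering. That result contains Lemma \ref{L:star} below, and the
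case of constant $f_i$ is in \cite[Lemma 1(iv)]{sr14}. The normalization
(\ref{e:b}) is a form of the Farris transform, or Gromov product; see Dress,
Huber, and Moulton \cite{dhm}.

Recovering points by factoring a matrix of inner products goes back to
Schoenberg \cite{schoenberg} and Young and Householder \cite{yh}. On simplices
with nearly equal edges see Dekster and Wilker \cite{dw}, and on circumcenters
in distance geometry see Gower \cite{gower}. Einhorn and Schoenberg \cite{es}
reach dimension $n-2$ in a related problem by deforming a regular simplex until
it becomes flat; Nguyen Van Th\'e \cite{nvt} gives an exposition. What we
believe to be new is the use of a circumcenter, together with Lemma
\ref{L:star}, to make such flattening unnecessary.

\section{Representation in Euclidean space}\label{S3}

Given a dissimilarity matrix $A$, we seek $n$ points in dimension at most $n-2$
whose distance matrix $D$ satisfies $\widetilde D=\widetilde A$. One property of
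$\mathcal U$-centering is needed.

\begin{Lemma}\label{L:star}
If dissimilarity matrices $A$ and $B$ satisfy $b_{ij}=a_{ij}+f_i+f_j$ for all
$i\ne j$, where $f_1,\dots,f_n$ are real numbers, then
$\widetilde B=\widetilde A$.
\end{Lemma}

This is a direct substitution in (\ref{e:U}), written out in Appendix
\ref{prfLemma}.

\subsection{The simplex and its circumcenter}\label{S3.1}

First we clear the last row and column. Let $B$ be the dissimilarity matrix
with entries
\begin{equation}\label{e:b}
b_{ij}=a_{ij}-a_{in}-a_{jn},\qquad i\ne j.
\end{equation}
Then $b_{in}=0$ for all $i$, and $\widetilde B=\widetilde A$ by Lemma
\ref{L:star}.

Next we place $n-1$ points. For $c>0$ let $G$ be the symmetric matrix of order
$n-1$ with entries
\begin{equation}\label{e:G}
g_{ii}=1,\qquad g_{ij}=1-(1+b_{ij}/c)^2,\quad i\ne j.
\end{equation}
As $c\to\infty$, $G$ tends to the identity matrix, so we can fix
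$c>\max|b_{ij}|$ for which $G$ is positive definite. Write $\frac12c^2G=VV^T$,
and let $v_1,\dots,v_{n-1}$ be the rows of $V$. Then, for distinct $i,j<n$,
\[
|v_i|^2=c^2/2,\qquad |v_i-v_j|^2=c^2(1-g_{ij})=(c+b_{ij})^2 .
\]

The affine hull $L$ of these $n-1$ points has dimension at most $n-2$. Let
$v_n\in L$ be the foot of the perpendicular from the origin to $L$. By the
Pythagorean theorem, $|v_i-v_n|^2=c^2/2-|v_n|^2$ for every $i<n$, so $v_n$ is
at the same distance $r$ from all the other points.

The distances between $v_1,\dots,v_n\in L$ are thus
\[
d_{ij}=b_{ij}+c,\qquad d_{in}=b_{in}+r,\qquad i,j<n,\ i\ne j.
\]
Lemma \ref{L:star}, with $f_1=\dots=f_{n-1}=c/2$ and $f_n=r-c/2$, gives
$\widetilde D=\widetilde B=\widetilde A$. We have proved the theorem of
Sz\'ekely and Rizzo.

\begin{thm}\label{T:rep}
Let $H$ be any element of $\mathscr H_n$, or the $\mathcal U$-centered version
of any dissimilarity matrix. Then there are points $v_1,\dots,v_n$ in a
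Euclidean space of dimension at most $n-2$ whose distance matrix $D$ satisfies
$\widetilde D=H$.
\end{thm}

\subsection{Computing formula for the points}

The constant and the last point can both be given explicitly. Let $\mathbf 1$
be the vector of $n-1$ ones.

\begin{Proposition}\label{P:c}
In Section \ref{S3.1} one may take any $c>2n\max|b_{ij}|$, and then
\begin{equation}\label{e:vn}
v_n=\sum_{i<n}w_iv_i,\qquad
w=\frac{G^{-1}\mathbf 1}{\mathbf 1^TG^{-1}\mathbf 1}.
\end{equation}
\end{Proposition}

The proof is in Appendix \ref{prfC}. No eigenvalues are required to compute a
representation of $\widetilde A$:
\begin{enumerate}
\item Form $B$ by (\ref{e:b}), choose $c>2n\max|b_{ij}|$, and form $G$ by
(\ref{e:G}).
\item Take $v_1,\dots,v_{n-1}$ to be the rows of the lower triangular Cholesky
factor of $\frac12c^2G$.
\item Compute $v_n$ from (\ref{e:vn}).
\end{enumerate}
The vectors $v_i-v_n$ lie in the hyperplane of $\mathbb R^{n-1}$ orthogonal to
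$v_n$, and any orthonormal basis of this hyperplane gives coordinates in
$\mathbb R^{n-2}$.

\subsection{Discussion}

The eigenvalue problem in the original proof could also be replaced by a
deformation argument in the manner of \cite{es,nvt}. One would show that the
shifted dissimilarities form a simplex for large $c$, that they fail to do so
for some smaller $c$, and that at the transition they are still Euclidean and
have lost a dimension. Section \ref{S3.1} needs only the first of these steps.
It does not reprove Cailliez's theorem, in which a single constant must serve
for all pairs, because Theorem \ref{T:rep} imposes no such restriction.

No construction can lower the bound $n-2$ by more than one.

\begin{Proposition}\label{P:lower}
Let $a_{12}=a_{21}=1$, and let all other entries of $A$ be zero. If $n$ points
in $\mathbb R^p$ have $\mathcal U$-centered distance matrix $\widetilde A$, then
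$p\ge n-3$.
\end{Proposition}

The proof is in Appendix \ref{prfLower}. Example \ref{ex1} shows that $n-2$ is
optimal for $n=4$. We do not decide whether $n-3$ dimensions always suffice for
larger $n$.

\section{Examples and Applications}\label{S4}

\begin{Example}\label{ex1}
Consider
\[
A=\begin{pmatrix}0&1&4&1\\1&0&7&2\\4&7&0&3\\1&2&3&0\end{pmatrix},
\qquad
\widetilde A=\begin{pmatrix}0&-1&0&1\\-1&0&1&0\\0&1&0&-1\\1&0&-1&0\end{pmatrix}.
\]
Here $a_{23}>a_{12}+a_{13}$, so $A$ is not a distance matrix. We find
$(b_{12},b_{13},b_{23})=(-2,0,2)$, and $G$ is already positive definite for
$c=8$. The simplex is then the right triangle with sides $6$, $8$, $10$, whose
circumcenter is the midpoint of the hypotenuse. Hence $\widetilde A$ is
represented by
\[
(0,0),\quad(6,0),\quad(0,8),\quad(3,4).
\]
There is no representation on a line. By (\ref{e:U}), $\mathcal U$-centering
shifts the three sums $d_{12}+d_{34}$, $d_{13}+d_{24}$, $d_{14}+d_{23}$ by the
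same amount. Two of these sums agree for four collinear points, whereas for
$\widetilde A$ they are $-2$, $0$, and $2$.
\end{Example}

\begin{Example}
For $A=0$ the construction returns the $n-1$ vertices of a regular simplex and
its center. These points are distinct and not equidistant, yet
$\widetilde D=0$. The description of the samples with $\widetilde D=0$ that
follows Proposition 1 of \cite{sr14} is therefore incomplete. The proof of the
representation theorem given there does not depend on that description.
\end{Example}

\begin{Example}[Partial distance covariance]
Let $A$, $B$, $C$ now be dissimilarity matrices of samples $x$, $y$, $z$. The
sample partial distance covariance of \cite{sr14} is
\[
\bigl((\widetilde A-\alpha\widetilde C)\cdot(\widetilde B-\beta\widetilde C)\bigr),
\qquad
\alpha=\frac{(\widetilde A\cdot\widetilde C)}{(\widetilde C\cdot\widetilde C)},
\quad
\beta=\frac{(\widetilde B\cdot\widetilde C)}{(\widetilde C\cdot\widetilde C)},
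\]
with $\alpha=\beta=0$ if $\widetilde C=0$. Applying the construction to
$A-\alpha C$ and $B-\beta C$ gives two samples in $\mathbb R^{n-2}$ whose
statistic (\ref{e:ip}) is exactly this number. Because $\mathcal U$-centering
commutes with relabeling, the permutation distribution of the statistic is also
the same as for the representation in \cite{sr14}. The biased, double centered
statistic of \cite{srb07} does depend on the representation. It should not be
used for a permutation test on these points, since observation $n$ has a
special position in both samples.
\end{Example}

\section{Summary}\label{S5}

Every $\mathcal U$-centered dissimilarity matrix of order $n$ is represented in
$\mathbb R^{n-2}$ by the vertices of a simplex and its circumcenter. The proof
uses the invariance of $\mathcal U$-centering under the addition of $f_i+f_j$,
the factorization of a matrix close to the identity, and the Pythagorean
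theorem. The points can be computed from one Cholesky factorization, and the
bound on the dimension is within one of the best possible.

\appendix

\section{Proofs of statements}\label{App}

\subsection{Proof of Lemma \ref{L:star}}\label{prfLemma}

Put $s=f_1+\dots+f_n$. Then $b_{i.}-a_{i.}=(n-2)f_i+s$ and
$b_{..}-a_{..}=2(n-1)s$, so for $i\ne j$
\[
\widetilde B_{ij}-\widetilde A_{ij}
=f_i+f_j-\frac{(n-2)(f_i+f_j)+2s}{n-2}+\frac{2s}{n-2}=0.
\]
\hfill\qed

\subsection{Proof of Proposition \ref{P:c}}\label{prfC}

Since $|b_{ij}|/c<1/(2n)$, each of the $n-2$ off-diagonal entries in a row of
$G$ satisfies
\[
|g_{ij}|<\frac1n+\frac1{4n^2}<\frac1{n-1}.
\]
Thus $G$ is symmetric and strictly diagonally dominant with positive diagonal,
and hence positive definite. The point $v=\sum_{i<n}w_iv_i$ belongs to $L$
because the weights sum to one. Its inner product with $v_j$ is
$\frac12c^2(Gw)_j$, which is the same positive number for all $j<n$. So $v$ is
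orthogonal to the differences of $v_1,\dots,v_{n-1}$, and $v=v_n$. \hfill\qed

\subsection{Proof of Proposition \ref{P:lower}}\label{prfLower}

Let $D$ be the distance matrix of the points $v_1,\dots,v_n$. By (\ref{e:U}),
$\widetilde D=\widetilde A$ implies $d_{ij}=a_{ij}+f_i+f_j$, $i\ne j$, for some
real numbers $f_i$. For $k\ge3$, the triangle inequality
$d_{12}\le d_{1k}+d_{2k}$ gives $f_k\ge1/2$.

Suppose that $p\le n-4$, and let all sums run over $2,\dots,n$. The conditions
\[
\sum_i\lambda_i=0,\qquad\sum_i\lambda_if_i=0,\qquad\sum_i\lambda_iv_i=0
\]
are $p+2$ homogeneous linear equations in $n-1$ unknowns, so they have a nonzero
solution. Expanding the squares shows that
\[
\sum_{i,j}\lambda_i\lambda_j|v_i-v_j|^2=0,\qquad
\sum_{i,j}\lambda_i\lambda_j(f_i+f_j)^2=0 .
\]
The two sums have the same terms for $i\ne j$. Subtracting, we get
$4\sum_i\lambda_i^2f_i^2=0$. Hence $\lambda_k=0$ for $k\ge3$, and then
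$\lambda_2=0$, a contradiction. \hfill\qed

\end{document}
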